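\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem*{example*}{Example}

\title{Marginal Effects and Complementarities\\ in Nonparametric Subgraph Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression function for outcomes on groups of $p$ out of $N$ agents can be
estimated as if there were $N$ observations on the covariates of one agent.
This paper asks whether the same holds for its derivatives, such as the
cross-partials that measure complementarity. I derive their minimax rates.
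When the effect of latent heterogeneity is smooth in the partners' covariates,
the rate is the slowest of $p$ classical rates. The $k$th has sample size $N^k$,
involves the covariates of $k$ agents, and counts only the derivatives taken in
those agents. Each of the $p$ rates can bind. For the probability of a subgraph
under a smooth graphon, only $k=1$ and $k=2$ matter, whatever the subgraph, so
differentiating in the covariates of further agents is free. A multiscale
estimator attains these rates. In contrast, every estimator of a cross-partial
of the link probability that uses local product weights, including the
differentiated Nadaraya-Watson estimator, is slower by a power of $N$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Questions about matching and network formation are often questions about
derivatives. Whether richer households are more likely to share risk is a
question about a marginal effect. Whether agents sort assortatively depends on
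the sign of a cross-partial derivative in the characteristics of two partners
\citep{becker}. In groups of three, one may also ask whether the
complementarity between two members changes with the characteristics of the
third. This paper determines how accurately such quantities can be learned from
one large network.

The setting is the subgraph regression model of \citet{ding}. Each of $N$ agents
has covariates $X_i$ of dimension $d$, each $p$-tuple $\mathbf i$ of distinct
agents has an outcome $Y_{\mathbf i}$, and
$m(w)=E[Y_{\mathbf i}\mid X_{\mathbf i}=w]$ has smoothness $\beta$. The leading
case is the probability that $p$ agents with covariates $w$ form a given
subgraph. The object of interest here is a derivative $D^\eta m(w)$. Let
$e_1\ge\dots\ge e_p$ be the numbers of derivatives taken in the covariates of
each of the $p$ agents, and let $s_k:=e_1+\dots+e_k$.

For $m$ itself, \citet{gnp} for $p=2$ and \citet{ding} for general $p$ show that
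kernel regression behaves like a problem with $N$ observations and $d$
regressors. Combining this with the classical rate for derivatives
\citep{stone} suggests the rate $N^{-(\beta-s_p)/(2\beta+d)}$. I show that this
guess is right when the latent heterogeneity is unrestricted. Under a smooth
graphon it is too pessimistic for every derivative that involves two or more
agents. The answer is then built from the exponents
\begin{equation}\label{eq:rhok}
\rho_k:=\frac{k(\beta-s_k)}{2\beta+kd},\qquad k=1,\dots,p.
\end{equation}
Here $N^{-\rho_k}$ is Stone's rate for a derivative of order $s_k$ with $N^k$
independent observations and $kd$ regressors.

I make three contributions. First, I find the minimax rate for general polyadic
outcomes when the effect of the latent variables has smoothness
$\gamma\in[0,\beta]$ in the partners' covariates. Its exponent is the smallest of
$\rho_1,\dots,\rho_p$ and $(\beta-s_p)/(2(\beta-\gamma)+d)$. The bounds match up
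to constants, apart from one logarithm at no more than one value of $\gamma$, and
the estimator does not use $\gamma$. Second, I show that for subgraph
probabilities under a smooth graphon the exponent is $\min\{\rho_1,\rho_2\}$, for
every subgraph on any number of vertices. If links join $r$ agents at a time, it
is $\min\{\rho_1,\dots,\rho_r\}$. Third, I show that estimators with local
product weights cannot attain the optimal rate for any cross-partial of a link
probability, however the kernel and the bandwidths are chosen.

Two lessons follow. The first is that the effective sample size and dimension
depend on the estimand. They are $N$ and $d$ for a level or a marginal effect,
but can be $N^k$ and $kd$ for a complementarity. The reason is that an agent's
latent trait perturbs all of her outcomes at once. This perturbation is rough in
her own covariates, because her neighbors in covariate space are different
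people. It is smooth in the covariates of her partners, so differentiating in
those does not amplify it. Shocks to sets of $k$ agents are rough in $k$
arguments. They are negligible for the level of $m$, but enough differentiation
makes them dominant. The second lesson is that, in a network, the largest
possible effective dimension is set by the size of a link and not by the size of
the pattern. In particular, the total order of the derivative may exceed the
smoothness of the graphon.

The technical difficulty is that no single vector of bandwidths will do. Fine
resolution in one agent's covariates should be combined with coarse resolution in
the others', and this must be done for all agents at once. I therefore split a
tensor-product local polynomial estimator into increments indexed by a vector of
resolutions, and clip each increment at the largest value that its mean can take.
For subgraphs, the key step is a covering argument: an increment at fine
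resolution in several agents has a nonzero mean only through fine-scale variation
in a set of links that covers those agents.

The paper relates to three literatures. The first is nonparametric estimation
with dyadic and polyadic data. The closest papers are \citet{gnp} and
\citet{ding}; see also \citet{ding2} on specification testing and \citet{cfu} on
dyadic densities. They concern levels, and I am not aware of earlier minimax
rates for derivatives, even for $p=2$. My lower bounds use the device of
\citet{gnp} of revealing a noisy latent signal, here for sets of every size. The
second is functional data analysis, where \citet{bh} show that rates for
derivatives of a mean curve depend on the smoothness of the sample paths. In a
polyadic model each agent is both a sampled unit and an argument of the other
agents' paths, and there is a hierarchy of such paths. The third is
tensor-product approximation. Mixed differences of tensor-product rules go back
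to \citet{smolyak}, and \citet{neumann} uses separate resolutions for separate
coordinates in nonparametric estimation. Paying, in each coordinate of an
expansion, the smaller of a signal bound and a noise level is the principle
behind estimation over hyperrectangles \citep{dlm}.

Section~\ref{sec:model} describes the model and the estimator.
Section~\ref{sec:rates} gives the minimax rates, Section~\ref{sec:product} treats
product weights, and Section~\ref{sec:conclusion} concludes. The Appendix
contains the proofs.

\section{Multiscale estimator for derivatives in subgraph regression}
\label{sec:model}

Agents $i\in[N]:=\{1,\dots,N\}$ have i.i.d.\ covariates
$X_i\in\mathcal X:=[0,1]^d$. Their density $f$ is unknown and satisfies
$c_f\le f\le C_f$ for given constants $0<c_f\le1\le C_f$. It need not be
continuous. Every nonempty set $B$ of agents carries a shock $V_B$. The shocks
are i.i.d.\ uniform on $[0,1]$ and independent of $X:=(X_1,\dots,X_N)$, and
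$U_i:=V_{\{i\}}$ is the latent trait of agent $i$. Fix $p\ge2$. The researcher
observes $X$ and, for each tuple $\mathbf i=(i_1,\dots,i_p)$ of distinct agents,
\[
Y_{\mathbf i}=H\bigl(X_{\mathbf i},\,
(V_{\{i_a:\,a\in B\}})_{\varnothing\ne B\subseteq[p]}\bigr),
\]
where $H$ is an unknown measurable function. I call $a\in[p]$ a \emph{position}.
Let $Y(x)$ be the outcome of the tuple $(1,\dots,p)$ when its covariates are set
to $x\in\mathcal X^p$, and define
\[
m(x):=EY(x),\qquad
m_A(x):=E\bigl[Y(x)\bigm| V_B,\ B\subseteq A\bigr],\quad A\subseteq[p].
\]

Fix multi-indices $\eta_1,\dots,\eta_p\in\mathbb Z_+^d$. The target is
\[
\theta(w):=D^\eta m(w)=D_{w_1}^{\eta_1}\cdots D_{w_p}^{\eta_p}m(w),
\qquad w\in\mathcal X^p.
\]
Put $e_a:=|\eta_a|$ and label the positions so that $e_1\ge\dots\ge e_p$. Let $q$
be the number of positions with $e_a>0$, with $q:=1$ if there are none.

\begin{definition}[H\"older class]
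Let $\beta>0$ and let $\ell$ be the largest integer below $\beta$. A function
from a cube to a Hilbert space is in $\Sigma(\beta,L)$ if its partial derivatives
of order at most $\ell$ are continuous and bounded by $L$, and those of order
$\ell$ are H\"older continuous with exponent $\beta-\ell$ and constant $L$. The
class $\Sigma(0,L)$ consists of the functions bounded by $L$.
\end{definition}

Throughout, $L\ge1$ is fixed.

\begin{assumption}[Smooth polyadic outcomes]\label{as:general}
For some $0\le\gamma\le\beta$:
\begin{enumerate}[label=(\roman*)]
\item $m\in\Sigma(\beta,L)$ and $\sup_xEY(x)^2\le L^2$.
\item For each position $b$ and each value of the other covariates, the
$L^2$-valued map $x_b\mapsto m_{[p]\setminus\{b\}}(x)$ is in $\Sigma(\gamma,L)$.
\end{enumerate}
\end{assumption}

Write $\mathcal M(\beta,\gamma)$ for the class of such models. The random
variable $m_{[p]\setminus\{b\}}(x)$ is the outcome that a given group of $p-1$
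agents expects when a new member with covariates $x_b$ joins. Part~(ii) says that
this expectation is smooth in $x_b$. For $\gamma=0$ it follows from part~(i).

\begin{example}[Subgraph probabilities under a smooth graphon]\label{ex:graph}
Let $2\le r\le p$. A set $B$ of $r$ agents is linked according to
\[
D_B:=\mathbf 1\bigl\{V_B\le g\bigl(X_B,(V_A)_{\varnothing\ne A\subsetneq B}\bigr)\bigr\},
\]
where $g$ takes values in $[0,1]$, is invariant to relabeling the $r$ agents, and
satisfies $g(\cdot,v)\in\Sigma(\beta,L)$ for every $v$. Write
$\mathcal G_r(\beta)$ for this class. For $r=2$ it is the usual network model
$D_{ij}=\mathbf 1\{V_{\{i,j\}}\le g(X_i,X_j,U_i,U_j)\}$, with the kind of uniform
smoothness that \citet{ding} invokes in her running example.

Fix an $r$-uniform hypergraph $S$ on $p$ vertices, which is a graph when $r=2$.
Let $Y_{\mathbf i}$ indicate that the links within $\mathbf i$ form a copy of
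$S$. The regression function $m(w)=P(S,w)$ is a sum, over the labeled copies of
$S$, of expectations of products of factors $g$ and $1-g$. Each factor involves
only $r$ positions. By Leibniz's rule and dominated convergence, $\theta$ exists
and is bounded whenever $s_r<\beta$, even if $s_p\ge\beta$.
\end{example}

The estimator is built in three steps. Under Assumption~\ref{as:general}, set
$r:=p$ in what follows.

\emph{Local polynomials.} Take disjoint sets of agents $I_1,\dots,I_p$ of size
$N_0:=\lfloor N/p\rfloor$. Let $J$ be the largest integer with
$2^{Jd}\le N/\ln^2N$, and let $M:=2^p\ell$. For $0\le l\le J$, partition
$\mathcal X$ into dyadic cubes of side $2^{-l}$. Fit a polynomial of degree $M$
by least squares, using the agents of $I_a$ in the cube that contains $w_a$, and
evaluate its derivative $D^{\eta_a}$ at $w_a$. This operation is linear in the
responses. Denote its weights by $W_{a,l}(i)$, and put $W_{a,-1}:=0$. For
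$j\in\{-1,0,\dots,J\}^q$, let
\[
\hat\theta_j(w):=\sum_{\mathbf i\in I_1\times\dots\times I_p}
Y_{\mathbf i}\prod_{a=1}^pW_{a,\,j_{a\wedge q}}(i_a).
\]
Thus undifferentiated positions share the resolution of position $q$.

\emph{Increments.} For $j\in\mathcal J:=\{0,\dots,J\}^q$, let
\[
\hat\Delta_j(w):=\sum_{\epsilon\in\{0,1\}^q}(-1)^{|\epsilon|}\hat\theta_{j-\epsilon}(w).
\]
The increments sum to $\hat\theta_{(J,\dots,J)}(w)$.

\emph{Clipping.} For a vector $j$ with ordered entries
$j_{(1)}\ge j_{(2)}\ge\cdots$, define
\[
\pi(j):=j_{(1)}+j_{(r+1)}+j_{(2r+1)}+\cdots,
\]
where missing entries count as zero. For $j\in\mathcal J$, let
$e\cdot j:=\sum_{a\le q}e_aj_a$ and $b_j:=2^{e\cdot j-\beta\pi(j)}$. With
$[y]_b:=\max\{-b,\min\{y,b\}\}$, the estimator is
\begin{equation}\label{eq:estimator}
\hat\theta_N(w):=\mathbf 1_{\mathcal E}\sum_{j\in\mathcal J}\bigl[\hat\Delta_j(w)\bigr]_{C_0b_j}.
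\end{equation}
Here $\mathcal E$ is the event that all the local fits are well conditioned, as
defined in Appendix~\ref{app:notation}. The constant $C_0$ is any number at least
as large as the constant in Lemma~\ref{lem:increment}(i), which does not depend
on $\gamma$.

\section{Rates of convergence}\label{sec:rates}

I first bound the mean and the noise of one increment, and then give the minimax
rates for the two models. For a class $\mathcal F$, the minimax risk is
\[
R_N(\mathcal F,w):=\inf_{\tilde\theta}\sup_{\mathcal F}
\bigl(E|\tilde\theta-\theta(w)|^2\bigr)^{1/2}.
\]
In Example~\ref{ex:graph}, the infimum is over estimators that may use all
covariates and all links.

\subsection{Signal and noise of an increment}

Let $\Delta_j(w):=E[\hat\Delta_j(w)\mid X]$, and let $\|\cdot\|_\nu$ be the
$L^\nu$ norm conditional on $X$. For a nonempty $A\subseteq[q]$, let $j_{-A}$ be
$j$ without the entries in $A$, and define
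\[
v_{j,A}(n):=2^{e\cdot j-\gamma\pi(j_{-A})}\prod_{a\in A}\bigl(2^{j_ad}/n\bigr)^{1/2}.
\]

\begin{lemma}[Signal and noise]\label{lem:increment}
Let $\beta>s_r$, and suppose that either
\begin{enumerate}[label=(\alph*)]
\item the model is in $\mathcal M(\beta,\gamma)$, $r=p$, and $\nu=2$; or
\item the model is in $\mathcal G_r(\beta)$, $\gamma=\beta$, and $2\le\nu\le\ln N$.
\end{enumerate}
For large $N$, $P(\mathcal E^c)\le N^{-1}$, and on $\mathcal E$, for all $w$ and
all $j\in\mathcal J$:
\begin{enumerate}[label=(\roman*)]
\item $|\Delta_j(w)|\le Cb_j$;
\item $\|\hat\Delta_j(w)-\Delta_j(w)\|_\nu\le C\sum_{\varnothing\ne A\subseteq[q]}v_{j,A}(N/\nu)$;
\item $|\sum_{j\in\mathcal J}\Delta_j(w)-\theta(w)|\le C2^{-J(\beta-s_r)}$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:increment}. The term $v_{j,A}$ is the noise
from the latent variables of the agents in the positions $A$. Each of these
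positions contributes the inverse square root of the number of agents in its
window. The other positions contribute a factor that decays as their resolution
becomes finer. By clipping, each increment costs only the smaller of the bounds
in (i) and (ii).

\subsection{General polyadic outcomes}

Recall $\rho_k$ from \eqref{eq:rhok}, and let
\begin{equation}\label{eq:rhostar}
\rho_*:=\frac{\beta-s_r}{2(\beta-\gamma)+d},\qquad
\rho:=\min\{\rho_1,\dots,\rho_r,\rho_*\}.
\end{equation}

\begin{theorem}[Minimax rate for polyadic outcomes]\label{thm:general}
Let $r=p$, $\beta>s_p$, and $0\le\gamma\le\beta$. For every $w\in\mathcal X^p$
there are $c,C>0$ such that, for all large $N$,
\[
cN^{-\rho}\le R_N\bigl(\mathcal M(\beta,\gamma),w\bigr)\le CN^{-\rho},
\]
except that the upper bound is multiplied by $\ln N$ if $q\ge2$ and
$\rho_1=\rho_*=\rho$. The estimator \eqref{eq:estimator} attains the upper bound,
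with $C$ independent of $w$.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in
Appendix~\ref{app:lower}. The exception concerns at most one value of $\gamma$.

If $\gamma=0$, or if at most one position is differentiated, then
$\rho=(\beta-s_p)/(2\beta+d)$, the exponent for $N$ observations and $d$
regressors. If $\gamma\ge\beta(1-1/p)$, then $\rho_*\ge\rho_p$ and
$\rho=\min_k\rho_k$. Every $k$ can be the minimizer: take $\gamma=\beta$, one
derivative in each of $k$ positions, and $\beta$ slightly above $k$. The effective
dimension therefore takes each of the values $d,2d,\dots,pd$.

\subsection{Subgraph probabilities}

\begin{theorem}[Minimax rate for subgraph probabilities]\label{thm:graph}
Let $2\le r\le p$ and $\beta>s_r$, and let $S$ be any $r$-uniform hypergraph on
$p$ vertices. Put $\rho=\min\{\rho_1,\dots,\rho_r\}$. For every
$w\in\mathcal X^p$ there are $c,C>0$ such that, for all large $N$,
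\[
cN^{-\rho}\le R_N\bigl(\mathcal G_r(\beta),w\bigr)\le CN^{-\rho}.
\]
The estimator \eqref{eq:estimator} attains the upper bound, with $C$ independent
of $w$, and it also satisfies
\[
\sup_{\mathcal G_r(\beta)}\Bigl(E\sup_{w\in\mathcal X^p}
|\hat\theta_N(w)-\theta(w)|^2\Bigr)^{1/2}\le C\Bigl(\frac{\ln N}{N}\Bigr)^{\rho}.
\]
\end{theorem}

The proof is also in Appendices~\ref{app:upper} and~\ref{app:lower}. The value of
$\rho$ agrees with \eqref{eq:rhostar}, because $\rho_*>\rho_r$ when
$\gamma=\beta$. The lower bound covers points at which several agents have the
same covariates, which are the natural points at which to measure homophily. The
estimator uses only the indicators $Y_{\mathbf i}$, so access to the individual
links cannot improve the rate.

\begin{example*}[Example~\ref{ex:graph} continued]
For networks, the minimax rate is
\[
N^{-(\beta-e_1)/(2\beta+d)}+N^{-(\beta-e_1-e_2)/(\beta+d)}.
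\]
It does not depend on $S$, on $p$, or on $e_3,\dots,e_p$. When $e_1=e_2=1$, the
first term determines the rate if and only if $\beta(\beta-3)\ge d$. In that case
a complementarity of any number of agents is as easy to estimate as one marginal
effect. Otherwise the effective sample size is $N^2$ and the effective dimension
is $2d$. The table gives $\rho$ for $p=3$, $d=1$, and $\beta=4$.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $m$ & $\partial_1m$ & $\partial_1\partial_2m$ & $\partial_1\partial_2\partial_3m$\\
\hline
Polyadic outcome, $\gamma=0$ & $4/9$ & $1/3$ & $2/9$ & $1/9$\\
Polyadic outcome, $\gamma=\beta$ & $4/9$ & $1/3$ & $1/3$ & $3/11$\\
Triangle probability, smooth graphon & $4/9$ & $1/3$ & $1/3$ & $1/3$\\
\hline
\end{tabular}
\end{center}
\end{example*}

\section{Suboptimality of product weights}\label{sec:product}

The obvious estimator of $\theta(w)$ differentiates a kernel estimator of $m$.
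This section shows that it loses a power of $N$ already for the link probability,
where $p=r=2$ and $S$ is an edge. Let $w_1\ne w_2$, and let $\mathcal B_1$ and
$\mathcal B_2$ be disjoint closed sup-norm balls of a fixed radius $h_0\le1$
around them. Say that an estimator has \emph{local product weights} if
\[
\tilde\theta=\sum_{i,i'}\omega_1(i)\,\omega_2(i')\,D_{ii'},
\]
where $\omega_a(i)$ is any measurable function of $X$ that vanishes unless
$X_i\in\mathcal B_a$.

Consider the Nadaraya-Watson estimator with a compactly supported product kernel,
and suppose that its two windows lie inside $\mathcal B_1$ and $\mathcal B_2$.
Then its denominator factorizes, so the estimator and all its derivatives have
local product weights. So do tensor-product local polynomial estimators. The
kernels may have any order, and the two bandwidths may differ and may depend on
$X$.

\begin{theorem}[Product weights are suboptimal]\label{thm:product}
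Let $p=r=2$, $e_1\ge e_2\ge1$, and $\beta>e_1+e_2$. There is $c>0$ such that, for
all large $N$, every estimator with local product weights satisfies
\[
\sup_{\mathcal G_2(\beta)}\bigl(E|\tilde\theta-\theta(w)|^2\bigr)^{1/2}\ge cN^{-\bar\rho},
\qquad
\bar\rho:=\frac{\beta-e_1-e_2}{2\beta-2e_2+d}<\min\{\rho_1,\rho_2\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:product}. To control the bias from a fine-scale
interaction, $\omega_1$ must have fine resolution. A product estimator then uses
the same $\omega_1$ on the coarse-scale variation in the partner's covariates,
where the agent-level noise is concentrated.

\begin{example*}[Example~\ref{ex:graph} continued]
Take $d=1$ and the cross-partial $\partial_1\partial_2m$. For $\beta=3$, the
minimax rate is $N^{-1/4}$ and product weights give at best $N^{-1/5}$. For
$\beta=4$, the two rates are $N^{-1/3}$ and $N^{-2/7}$.
\end{example*}

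\section{Conclusion}\label{sec:conclusion}

For derivatives of a polyadic regression function, shocks to sets of every size
can determine the optimal rate. For subgraph probabilities in a network, only
agents and pairs matter. Attaining the rates requires combining several
resolutions. I have not determined the exact power of the logarithm in the
uniform bound or at the exceptional value of $\gamma$. The estimator also takes
$\beta$ and $L$ as known, and adaptation to them is left open.

\appendix

\section{Notation and standard facts}\label{app:notation}

Constants $c,C>0$ may change from line to line. They do not depend on $N$, on
$j$, on $\nu$, or on the model within its class. In the upper bounds they do not
depend on $w$. The norm on covariates is the sup norm.

Let $z(x)$ be the vector of monomials of degree at most $M$ in $x\in\mathcal X$,
with first entry $1$. For a dyadic cube $Q$ of side $2^{-l}$, let $\psi_Q$
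translate and dilate $Q$ onto $\mathcal X$, and put
\[
G_{a,Q}:=\frac{2^{ld}}{N_0}\sum_{i\in I_a}z(\psi_QX_i)z(\psi_QX_i)'\,\mathbf 1\{X_i\in Q\}.
\]
Let $\lambda>0$ be the smallest eigenvalue of $c_f\int_{\mathcal X}zz'$. The event
$\mathcal E$ is that, for all $a$ and all $Q$ with $l\le J$, the smallest
eigenvalue of $G_{a,Q}$ is at least $\lambda/2$ and its first diagonal entry is at
most $2C_f$. If $Q$ contains $w_a$, the least squares weights are
\begin{equation}\label{eq:weights}
W_{a,l}(i)=\frac{2^{l(d+e_a)}}{N_0}\,(D^{\eta_a}z)(\psi_Qw_a)'\,G_{a,Q}^{-1}\,
z(\psi_QX_i)\,\mathbf 1\{X_i\in Q\},\qquad i\in I_a.
\end{equation}

I use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item A function in $\Sigma(\beta,L)$ differs from its Taylor polynomial of degree
$\ell$ at $w$ by at most $C\|x-w\|^\beta$.
\item Martingale differences $\zeta_i$ satisfy
$\|\sum_i\zeta_i\|_\nu^2\le(\nu-1)\sum_i\|\zeta_i\|_\nu^2$ for $\nu\ge2$
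\citep[Theorem~2.1]{rio}.
\item If two models in a class have Kullback--Leibler divergence at most $C$ and
their values of $\theta(w)$ differ by $\delta$, then the minimax risk is at least
$c\delta$, where $c$ depends only on $C$ \citep[Theorem~2.2(iii)]{tsybakov}.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:increment}}\label{app:increment}

\begin{proof}
\emph{Step 1: the weights.} Each entry of $G_{a,Q}$ is an average of $N_0$ i.i.d.\
variables that are bounded by $2^{ld}$ and have second moment at most
$C_f2^{ld}$. The matrix $EG_{a,Q}$ has smallest eigenvalue at least $\lambda$ and
first entry at most $C_f$. Bernstein's inequality and a union bound over at most
$CN$ pairs $(a,Q)$ give $P(\mathcal E^c)\le CN\exp(-c\ln^2N)$.

From now on, condition on $X$ and assume $\mathcal E$. By \eqref{eq:weights},
$\sum_iW_{a,l}(i)\chi(X_i)=D^{\eta_a}\chi(w_a)$ for every polynomial $\chi$ of
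degree at most $M$. At most $CN2^{-ld}$ of the weights are nonzero, and each is
at most $C2^{l(d+e_a)}/N$ in absolute value.

\emph{Step 2: reduction to products.} Put $l_a:=j_{a\wedge q}$. In
$\hat\Delta_j$, each position $a<q$ has weights $W_{a,l_a}-W_{a,l_a-1}$. The
positions $a\ge q$ jointly have weights
\[
\bigotimes_{a\ge q}W_{a,j_q}-\bigotimes_{a\ge q}W_{a,j_q-1}
=\sum_{b=q}^p\ \bigotimes_{q\le a<b}W_{a,j_q}\otimes(W_{b,j_q}-W_{b,j_q-1})
\otimes\bigotimes_{a>b}W_{a,j_q-1}.
\]
Hence $\hat\Delta_j$ is a sum of at most $p$ statistics
$\hat T=\sum_{\mathbf i}Y_{\mathbf i}\prod_a\omega_a(i_a)$, and it suffices to
prove (i) and (ii) for one of them. By Step~1, $\omega_a$ is supported on agents
in $I_a$ with $\|X_i-w_a\|\le2^{1-l_a}$, and
\begin{equation}\label{eq:norms}
\sum_i|\omega_a(i)|\le C2^{l_ae_a},\qquad
\Bigl(\sum_i\omega_a(i)^2\Bigr)^{1/2}\le C2^{l_ae_a}\bigl(2^{l_ad}/N\bigr)^{1/2}.
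\end{equation}
Moreover, there is a set $\mathcal K$ of positions, mapped bijectively onto $[q]$
by $a\mapsto a\wedge q$, such that $\omega_a$ annihilates polynomials of degree at
most $M$ whenever $a\in\mathcal K$ and $l_a\ge1$. Note that
$\sum_{a\le p}l_ae_a=e\cdot j$.

\emph{Step 3: cancellation.} For $A\subseteq[p]$, let
$A':=\{a\wedge q:a\in A\}$ and
\[
Z_A(x_A):=\sum_{(i_a)_{a\notin A}}m_A\bigl(x_A,(X_{i_a})_{a\notin A}\bigr)
\prod_{a\notin A}\omega_a(i_a).
\]
I claim that, for every $x_A$,
\begin{equation}\label{eq:cancel}
\|Z_A(x_A)\|_\nu\le C\,2^{-\gamma\pi(j_{-A'})}\prod_{a\notin A}2^{l_ae_a},
\end{equation}
and that $\gamma$ can be replaced by $\beta$ when $A=\varnothing$. Since
$Z_\varnothing=E[\hat T\mid X]$, this proves (i). Observe that each index in
$[q]\setminus A'$ is the image of a position in $\mathcal K\setminus A$.

In case (a), $\pi$ is the maximum. If $\gamma\pi(j_{-A'})=0$, the claim follows
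from \eqref{eq:norms} and $\|m_A\|_2\le L$. Otherwise choose
$b\in\mathcal K\setminus A$ with $l_b=\pi(j_{-A'})$. The variable $m_A$ is a
conditional expectation of $m_{[p]\setminus\{b\}}$, and conditional expectation is
a linear contraction on $L^2$. So $x_b\mapsto m_A(x)$ is in $\Sigma(\gamma,L)$.
Subtract its Taylor polynomial at $w_b$, which $\omega_b$ annihilates, and apply
(F1) and \eqref{eq:norms}. For $A=\varnothing$, argue in the same way with
$m\in\Sigma(\beta,L)$.

In case (b), I prove the bound almost surely. Condition on the shocks $V_B$ with
$B\subseteq A$ and also on all shocks of sets with fewer than $r$ elements. By the
tower property it suffices to prove the bound with $m_A$ replaced by this finer
conditional mean. That mean is a sum, over the labeled copies of $S$, of an
indicator that depends on $x$ only through $x_A$ times a product
$\prod_Bg_B$. The product runs over the $r$-sets $B\not\subseteq A$, and $g_B$ is
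$g$ or $1-g$, viewed as a function in $\Sigma(\beta,L)$ of $x_{B\setminus A}$.

List $B\setminus A$ as $a_1,\dots,a_k$ with $l_{a_1}\ge\dots\ge l_{a_k}$. Let
$T_0:=g_B$. Let $T_i$ be the Taylor polynomial of degree $\ell$ of $g_B$ in the
variables $x_{a_1},\dots,x_{a_i}$, centered at $w_{a_1},\dots,w_{a_i}$, with the
other variables held fixed. On the support of the weights, (F1) gives
$|g_B-T_i|\le C2^{-\beta l_{a_i}}$. Write
\[
g_B=T_k+\sum_{i=1}^k(T_{i-1}-T_i).
\]
Assign cost $0$ to the piece $T_k$ and cost $l_{a_i}$ to the piece
$T_{i-1}-T_i$. A piece of cost $t$ is bounded by $C2^{-\beta t}$ on the support.
It is a polynomial of degree at most $\ell$ in $x_a$ for every $a\notin A$ with
$l_a>t$.

Now expand $\prod_Bg_B$, choosing one piece for each $B$. A position belongs to
at most $2^p$ of the sets $B$. Hence a term is annihilated unless every
$a\in\mathcal K\setminus A$ with $l_a\ge1$ belongs to some $B$ whose piece has
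cost at least $l_a$. Let $n_t$ be the number of entries of $j_{-A'}$ that are at
least $t$. Each $B$ has $r$ elements, so a surviving term has at least
$\lceil n_t/r\rceil$ pieces of cost at least $t$, for every $t\ge1$. Its total
cost is therefore at least
\[
\sum_{t\ge1}\lceil n_t/r\rceil=\pi(j_{-A'}).
\]
Together with \eqref{eq:norms}, this proves \eqref{eq:cancel}.

\emph{Step 4: the noise.} Let $E_a$ be the operator that integrates out the shocks
$V_B$ with $a\in B$. These operators commute, they are idempotent contractions on
$L^\nu$, and $m_A(x)=\prod_{a\notin A}E_a\,Y(x)$. Expanding
$\prod_a(E_a+(1-E_a))$ gives the Hoeffding decomposition
\[
Y(x)=\sum_{A\subseteq[p]}\ \prod_{a\in A}(1-E_a)\,m_A(x).
\]
Applying it to each tuple yields
\[
\hat T-E[\hat T\mid X]=\sum_{A\ne\varnothing}\hat T_A,\qquad
\hat T_A=\sum_{\mathbf i_A}\Lambda_{\mathbf i_A}\prod_{a\in A}\omega_a(i_a),
\]
where $\mathbf i_A=(i_a)_{a\in A}$ and $\Lambda_{\mathbf i_A}$ is
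$\prod_{a\in A}(1-E_a)Z_A(X_{\mathbf i_A})$ evaluated at the shocks within
$\mathbf i_A$. In particular,
$\|\Lambda_{\mathbf i_A}\|_\nu\le2^p\sup_{x_A}\|Z_A(x_A)\|_\nu$.

Fix $a\in A$ and group the terms of $\hat T_A$ by $i_a$. Each tuple contains
exactly one agent of $I_a$. Given the shocks that involve no agent of $I_a$, the
groups are therefore independent with mean zero, and (F2) applies to their sum.
Repeat this within each group for the remaining positions of $A$. With
\eqref{eq:norms} and \eqref{eq:cancel}, the result is
\[
\|\hat T_A\|_\nu\le C\,2^{e\cdot j-\gamma\pi(j_{-A'})}
\prod_{a\in A}\bigl(\nu2^{l_ad}/N\bigr)^{1/2}\le Cv_{j,A'}(N/\nu).
\]
The last step drops the factors for repeated values of $a\wedge q$, each of which
is at most one. This proves (ii).

\emph{Step 5: the bias at the finest level.} The sum $\sum_j\Delta_j$ is the
result of applying the weights $\bigotimes_aW_{a,J}$ to $m$. In both cases, $m$ is
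a finite sum of expectations of products of functions in $\Sigma(\beta,L)$, each
depending on $r$ positions. In case (a) there is one factor. Write each factor as
its Taylor polynomial of degree $\ell$ at $w$ plus a remainder, which is at most
$C2^{-\beta J}$ on the support of the weights.

The product of the polynomials has degree at most $M$ in each $x_a$, so the
weights return its derivative $D^\eta$ at $w$. This equals the derivative of the
original product, because Leibniz's rule differentiates each factor at most
$s_r\le\ell$ times.

Consider next a term with $k\ge1$ remainders. First apply the weights of the
positions that appear in no remainder. They differentiate a polynomial with
bounded coefficients and leave a bounded function. The other positions have total
order at most $ks_r$, so their weights have total absolute mass at most
$C2^{Jks_r}$. The term is thus at most $C2^{-Jk(\beta-s_r)}$, which proves (iii).
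\end{proof}

\section{Proof of the upper bounds in Theorems~\ref{thm:general} and~\ref{thm:graph}}
\label{app:upper}

\subsection{Summing over resolutions}

\begin{lemma}\label{lem:sum}
Let $\beta>s_r$ and $0\le\gamma\le\beta$, and suppose that $r=p$ or
$\gamma=\beta$. With $\rho$ as in \eqref{eq:rhostar}, for all $n\ge2$ and all
nonempty $A\subseteq[q]$,
\[
\sum_{j\in\mathbb Z_+^q}\min\{b_j,v_{j,A}(n)\}\le Cn^{-\rho},
\]
except that the bound is multiplied by $\ln n$ if $q\ge2$ and
$\rho_1=\rho_*=\rho$.
\end{lemma}

\begin{proof}
Let $k:=|A|$. Sorting $j$ in decreasing order does not decrease $e\cdot j$. Among
all ways of removing $k$ entries, removing the largest ones minimizes $\pi$. It
therefore suffices to bound the sum over $j_1\ge\dots\ge j_q\ge0$ of
\begin{equation}\label{eq:summand}
2^{e\cdot j}\min\Bigl\{2^{-\beta(j_1+j_{r+1}+\cdots)},\
2^{-\gamma(j_{k+1}+j_{k+r+1}+\cdots)}\bigl(2^{j_1d}/n\bigr)^{k/2}\Bigr\},
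\end{equation}
where $j_a:=0$ for $a>q$. Put $\bar r:=\min\{r,q\}$, so that $s_{\bar r}=s_r$. If
$q>r$, then $r<p$ and hence $\gamma=\beta$. I use two elementary observations.
\begin{enumerate}[label=(S\arabic*)]
\item For $2\le a\le q$, $e_a\ge1$, so $\sum_{j_a\le t}2^{e_aj_a}\le C2^{e_at}$.
\item If all partial sums $c_1+\dots+c_i$ of a finite sequence are negative, then
the sum of $2^{\sum_ic_iy_i}$ over integers $y_1\ge y_2\ge\dots\ge0$ is finite. To
see this, change variables to the differences $y_i-y_{i+1}$.
\end{enumerate}

\emph{Case 1: $k\ge\bar r$.} Define $t_*$ by
$2^{t_*}=n^{\bar r/(2\beta+\bar rd)}$, so that
$(2^{t_*d}/n)^{1/2}=2^{-\beta t_*/\bar r}$.

For $j_1>t_*$, use the first entry of the minimum. Any $r$ of the $e_a$ sum to
less than $\beta$, so (S2) bounds the sum over the $j_a$ with $a>r$. By (S1), what
remains is at most $C\sum_{j_1>t_*}2^{-(\beta-s_r)j_1}\le Cn^{-\rho_{\bar r}}$.

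For $j_1\le t_*$, use the second entry. If $k<q$, then $q>r$ and $\gamma=\beta$,
so (S2) bounds the sum over the $j_a$ with $a>k$. By (S1), what remains is at most
$C2^{t_*(s_k-k\beta/\bar r)}$. Since $s_k/k\le s_{\bar r}/\bar r$,
\[
s_k-k\beta/\bar r\le-(k/\bar r)(\beta-s_r)\le-(\beta-s_r).
\]
This part is again at most $Cn^{-\rho_{\bar r}}$.

\emph{Case 2: $k<\bar r$.} Write $t:=j_1$ and $u:=j_{k+1}$, and put
$\bar b:=2^{-\beta t}$ and $\bar v:=2^{-\gamma u}(2^{td}/n)^{k/2}$. Because
$s_k<\beta$, there is an $\alpha_0$ with
\[
\frac{s_k}{\beta}<\alpha_0<\frac{2s_k+kd}{2\beta+kd}.
\]
For $\alpha\in\{\alpha_0,1\}$, bound the minimum in \eqref{eq:summand} by the
geometric mean with weight $\alpha$ on its first entry.

If $q>r$, divide the indices $a>r$ into consecutive blocks of length $r$. The
coefficient of $j_a$ in the exponent is $e_a-\alpha\beta$ at the first index of a
block, $e_a-(1-\alpha)\beta$ at its $(k+1)$st index, and $e_a$ elsewhere. The first
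$i$ coefficients of a block sum to at most $s_k-\alpha\beta<0$ if $i\le k$, and to
at most $s_r-\beta<0$ if $i>k$. So (S2) bounds the sum over these $j_a$.

Now apply (S1) to $j_2,\dots,j_k\le t$ and to $j_{k+2},\dots,j_{\bar r}\le u$. The
terms with given $t\ge u$ contribute at most
\[
C\,2^{s_kt+(s_r-s_k)u}\,\bar b^{\alpha}\bar v^{1-\alpha}.
\]
This expression decreases geometrically in $t$ for $\alpha=1$ and increases
geometrically for $\alpha=\alpha_0$. The two versions agree where $\bar b=\bar v$,
that is, at the real number $t(u)$ with $2^{(2\beta+kd)t(u)}=n^k2^{2\gamma u}$.
One bound on the sum over $t$ comes from splitting at $t(u)$. A second comes from
using $\alpha=1$ for all $t\ge u$. Together they give
\begin{equation}\label{eq:usum}
C\min\bigl\{n^{-\rho_k}2^{\kappa u},\ 2^{-(\beta-s_r)u}\bigr\},\qquad
\kappa:=s_r-s_k-\frac{2\gamma(\beta-s_k)}{2\beta+kd}.
\end{equation}
The two entries agree at the point $u_*\le C\ln n$ with $t(u_*)=u_*$. Their common
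value there is $n^{-\sigma_k}$, where
\[
\sigma_k:=\frac{k(\beta-s_r)}{2(\beta-\gamma)+kd}\ \ge\ \sigma_1=\rho_*.
\]
The sum of \eqref{eq:usum} over $u\ge0$ is therefore $O(n^{-\rho_k})$ if
$\kappa<0$ and $O(n^{-\sigma_k})$ if $\kappa>0$. If $\kappa=0$, then
$\sigma_k=\rho_k$ and the sum is $O(n^{-\sigma_k}\ln n)$.

Finally, $\sigma_k>\rho$ for $k\ge2$. Indeed, $\sigma_k>\sigma_1$ if
$\gamma<\beta$, and $\sigma_k=(\beta-s_r)/d>\rho_r$ if $\gamma=\beta$. The
logarithm is thus absorbed unless $k=1$ and $\rho_1=\rho_*=\rho$.
\end{proof}

\subsection{Proof of the bounds}

\begin{proof}
On $\mathcal E^c$ the error is $|\theta(w)|\le C$. This contributes at most
$CN^{-1/2}$ to the risk, which suffices because $\rho\le\rho_1<1/2$. On
$\mathcal E$, Lemma~\ref{lem:increment}(i) shows that $\Delta_j(w)$ lies in the
clipping interval. Hence, for every $w$,
\begin{equation}\label{eq:clip}
\bigl|[\hat\Delta_j(w)]_{C_0b_j}-\Delta_j(w)\bigr|
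\le\min\bigl\{2C_0b_j,\ |\hat\Delta_j(w)-\Delta_j(w)|\bigr\}.
\end{equation}
Minkowski's inequality and parts (ii) and (iii) of the lemma give
\[
\|\hat\theta_N(w)-\theta(w)\|_2\le
C\sum_A\sum_j\min\{b_j,v_{j,A}(N/2)\}+C2^{-J(\beta-s_r)}.
\]
The last term is $o(N^{-\rho})$, because $2^{-Jd}\le C\ln^2N/N$ and
$(\beta-s_r)/d>\rho_r$. Lemma~\ref{lem:sum} now gives both pointwise bounds. For
$\mathcal G_r(\beta)$ the exceptional case does not occur, since $\rho_*>\rho_r$.

For the uniform bound, note from \eqref{eq:weights} that
$\hat\Delta_j-\Delta_j$ is a polynomial in $w$ of degree at most $pM$ on each
product of dyadic cubes of side $2^{-J}$. There are at most $N^p$ such products.
By equivalence of norms on a space of polynomials, the supremum over each is at
most $C$ times the maximum over a grid of at most $C$ interior points. Taking
$\nu=\ln N$ in Lemma~\ref{lem:increment}(ii),
\[
\Bigl\|\sup_w|\hat\Delta_j(w)-\Delta_j(w)|\Bigr\|_2
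\le C(CN^p)^{1/\nu}\sum_Av_{j,A}(N/\nu)\le C\sum_Av_{j,A}(N/\ln N).
\]
Take the supremum over $w$ in \eqref{eq:clip} and repeat the argument above, using
Lemma~\ref{lem:sum} with $n=N/\ln N$.
\end{proof}

\section{Proof of the lower bounds in Theorems~\ref{thm:general} and~\ref{thm:graph}}
\label{app:lower}

Take $f\equiv1$. Let $\tau(x)$ be the sum of the coordinates of
$x\in\mathbb R^d$. Let $\phi\ge0$ be a smooth function that is supported in
$[-1,1]^d$ and equals $\exp\tau$ near the origin. Every partial derivative of
$\phi$ at the origin equals one. Define
\[
\varphi_h(x):=\sum_y\phi\bigl((x-y)/h\bigr),
\]
where $y$ runs over the distinct points among $w_1,\dots,w_p$. For small $h$,
$\varphi_h(x)=\exp(\tau(x-w_a)/h)$ near each $w_a$. Let $\Phi$ be the standard
normal distribution function.

I repeatedly use the following fact. If the derivatives of order $i$ of a function
are bounded by $Ch^{\beta-i}$ for $0\le i\le\ell+1$, with $h\le1$, then the
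function is in $\Sigma(\beta,C')$ with $C'$ independent of $h$.

\subsection{Subgraph probabilities}

\begin{proof}
Fix $k\le r$ and put $h:=N^{-k/(2\beta+kd)}$, so that
$h^{\beta-s_k}=N^{-\rho_k}$.

\emph{Step 1: two models.} For a set $A$ of $k$ agents, let
\[
\delta_h(X_A):=h^\beta\prod_{i\in A}\varphi_h(X_i),\qquad
\xi_A:=\Phi^{-1}(V_A).
\]
In model $\iota\in\{0,1\}$, an $r$-set $B$ is linked with probability
\begin{equation}\label{eq:hyp}
\varepsilon\prod_{i\in B}\exp\tau(X_i)
\prod_{A\subseteq B,\ |A|=k}\Phi\bigl(\xi_A+\iota\delta_h(X_A)\bigr).
\end{equation}
If $k=r$, let $\xi_B$ instead be an auxiliary independent standard normal
variable, and let $g$ be the mean of \eqref{eq:hyp} over it. This does not change
the law of the links. All derivatives of $\Phi$ are bounded, so
$g(\cdot,v)\in\Sigma(\beta,C\varepsilon)$ uniformly in $v$ and $h$. Both models are
thus in $\mathcal G_r(\beta)$ for every small $\varepsilon>0$.

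\emph{Step 2: the divergence.} In both models, the links are generated by the same
rule from $X$, the variables $\xi_A+\iota\delta_h(X_A)$, and independent uniform
variables. By the data processing inequality, the Kullback--Leibler divergence is
at most
\[
\tfrac12\tbinom NkE\delta_h(X_A)^2\le CN^kh^{2\beta+kd}=C.
\]

\emph{Step 3: the separation.} Expand the factors $1-D_B$ in the subgraph
indicator to write it as $\sum_Fc_F\prod_{B\in F}D_B$. Here $F$ runs over the
collections of $r$-subsets of $[p]$. For the complete collection, $|c_F|$ is the
number of labeled copies of $S$, so it is not zero.

Let $n_a$ and $n_A$ count the members of $F$ that contain $a$ and $A$,
respectively. Put $\mu_n(t):=E\Phi(\xi+t)^n$ for a standard normal $\xi$. In model
$\iota$,
\[
P(S,x)=\sum_Fc_F\,\varepsilon^{|F|}G_{F,\iota}(x),\qquad
G_{F,\iota}(x):=\prod_{a=1}^p\exp\bigl(n_a\tau(x_a)\bigr)
\prod_{A\subseteq[p],\ |A|=k}\mu_{n_A}\bigl(\iota\delta_h(x_A)\bigr).
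\]
Write $\mu_{n_A}(\delta_h(x_A))=\mu_{n_A}(0)+\chi_A(x_A)$. Near $w$,
$\delta_h(x_A)=h^\beta\exp(\sum_{a\in A}\tau(x_a-w_a)/h)$. By the chain rule, every
partial derivative of $\chi_A$ of order $i\ge0$ in $x_A$ equals
$h^{\beta-i}(\mu_{n_A}'(0)+o(1))$ at $w$.

Expand $G_{F,1}-G_{F,0}$ in the $\chi_A$ and apply $D^\eta$ at $w$. Each $A$
carries at most $s_k$ derivatives, so a term with $l\ge2$ factors $\chi_A$ is
$O(h^{l(\beta-s_k)})$. A term with one factor is $o(h^{\beta-s_k})$ unless $s_k$
derivatives fall on that factor. Therefore
\[
D^\eta(G_{F,1}-G_{F,0})(w)=h^{\beta-s_k}(\Gamma_F+o(1)),
\]
where, with $0^0:=1$ and all sets of size $k$,
\[
\Gamma_F:=\prod_{a=1}^p\exp\bigl(n_a\tau(w_a)\bigr)
\sum_{A:\ \sum_{a\in A}e_a=s_k}\mu_{n_A}'(0)
\prod_{\tilde A\ne A}\mu_{n_{\tilde A}}(0)\prod_{a\notin A}n_a^{e_a}.
\]
For the complete collection, all $n_a$ and $n_A$ are positive, so $\Gamma_F>0$.
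The polynomial $\sum_Fc_F\Gamma_F\varepsilon^{|F|}$ in $\varepsilon$ thus has a
nonzero leading coefficient. Fix a small $\varepsilon>0$ that is not one of its
roots. For large $N$, the two values of $\theta(w)$ differ by at least
$cN^{-\rho_k}$. Fact (F3), applied for each $k\le r$, completes the proof.
\end{proof}

\subsection{General polyadic outcomes}

\begin{proof}
Use the construction above with $r=p$ and with $S$ a single link. Then
$|Y(x)|\le1$, and $m$ and $m_{[p]\setminus\{b\}}$ are averages of functions in
$\Sigma(\beta,C\varepsilon)$. For small $\varepsilon$, both models are in
$\mathcal M(\beta,\gamma)$. This gives the lower bounds $cN^{-\rho_k}$ for all
$k\le p$.

It remains to obtain $cN^{-\rho_*}$. Put $h:=N^{-1/(2(\beta-\gamma)+d)}$ and
$\xi_i:=\Phi^{-1}(U_i)$. For $\iota\in\{0,1\}$, let
\[
Y_{\mathbf i}:=\varepsilon\bigl(\xi_{i_1}+\iota h^{\beta-\gamma}\varphi_h(X_{i_1})\bigr)\,
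h^\gamma\prod_{b=2}^p\varphi_h(X_{i_b}).
\]
Then $m_{[p]\setminus\{1\}}=m=\iota\varepsilon h^\beta\prod_a\varphi_h(x_a)$, which
is in $\Sigma(\beta,C\varepsilon)$. For $b\ge2$, $m_{[p]\setminus\{b\}}(x)=Y(x)$ is
$h^\gamma\varphi_h(x_b)$ times a random variable that does not depend on $x_b$ and
has $L^2$ norm at most $C\varepsilon$. So both models are in
$\mathcal M(\beta,\gamma)$ for small $\varepsilon$.

The data are a fixed function of $X$ and the $N$ variables
$\xi_i+\iota h^{\beta-\gamma}\varphi_h(X_i)$. The divergence is therefore at most
$CNh^{2(\beta-\gamma)+d}=C$. The two values of $\theta(w)$ differ by
$\varepsilon h^{\beta-s_p}=\varepsilon N^{-\rho_*}$, and (F3) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:product}}\label{app:product}

\begin{proof}
The inequality $\bar\rho<\rho_2$ follows from $\beta>2e_2$. The inequality
$\bar\rho<\rho_1$ follows from
\[
(\beta-e_1)(2\beta-2e_2+d)-(\beta-s_2)(2\beta+d)=e_2(2e_1+d)>0.
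\]

Take $f\equiv1$ and $\phi$ as in Appendix~\ref{app:lower}. Let $h_l:=2^{-l}h_0$,
and choose $K$ so that $h:=h_K$ is within a factor of two of
$N^{-1/(2\beta-2e_2+d)}$. Define
\[
\phi_{a,l}(x):=\phi\bigl((x-w_a)/h_l\bigr),\qquad
\alpha_{a,l}:=h_l^{e_a}\sum_i\omega_a(i)\phi_{a,l}(X_i).
\]
The function $\phi_{a,l}$ is supported in $\mathcal B_a$. Suppose that the maximal
risk of $\tilde\theta$ is at most $\zeta h^{\beta-s_2}$. I derive a contradiction
when $\zeta$ is a small enough constant. This suffices, because $h^{\beta-s_2}$ is
of order $N^{-\bar\rho}$.

\emph{Step 1: a small bias forces $\alpha_{1,K}\alpha_{2,0}$ to be near one.} For
$0\le l'\le l\le K$ with $l-l'\le1$, consider
\[
g(x,y,u,v):=\varepsilon h_l^\beta
\bigl(\phi_{1,l}(x)\phi_{2,l'}(y)+\phi_{1,l}(y)\phi_{2,l'}(x)\bigr).
\]
For a small fixed $\varepsilon$, all these graphons are in $\mathcal G_2(\beta)$.
The second summand vanishes on $\mathcal B_1\times\mathcal B_2$. Hence
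\[
\theta(w)=\varepsilon h_l^{\beta-e_1}h_{l'}^{-e_2}\ge ch_l^{\beta-s_2},\qquad
E[\tilde\theta\mid X]=\theta(w)\,\alpha_{1,l}\alpha_{2,l'}.
\]
By Jensen's inequality, the risk bound gives
$E|\alpha_{1,l}\alpha_{2,l'}-1|\le C\zeta\,2^{-(K-l)(\beta-s_2)}$. The law of $X$ is
the same under all these graphons, so the bounds can be added:
\[
E\sum_{l,l'}|\alpha_{1,l}\alpha_{2,l'}-1|\le C\zeta.
\]
For small $\zeta$, the sum is at most $1/10$ with probability at least $1/2$. On
that event,
\[
\alpha_{1,K}\alpha_{2,0}=\alpha_{1,0}\alpha_{2,0}\prod_{l=1}^K
\frac{\alpha_{1,l}\,\alpha_{2,l-1}}{\alpha_{1,l-1}\,\alpha_{2,l-1}}\ge\frac12.
\]
Thus $E|\alpha_{1,K}\alpha_{2,0}|\ge1/4$.

\emph{Step 2: a small variance forces it to be near zero.} Now consider
\[
g(x,y,u,v):=\varepsilon\bigl(u\,\phi_{1,0}(x)\phi_{2,0}(y)
+v\,\phi_{1,0}(y)\phi_{2,0}(x)\bigr),
\]
which is also in $\mathcal G_2(\beta)$ for small $\varepsilon$. Here
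\[
E[\tilde\theta\mid X,U_1,\dots,U_N]
=\varepsilon h_0^{-e_2}\alpha_{2,0}\sum_i\omega_1(i)\phi_{1,0}(X_i)U_i.
\]
The variance of this expression given $X$ is a lower bound on the conditional mean
squared error. Therefore
\[
E\Bigl[\alpha_{2,0}^2\sum_i\omega_1(i)^2\phi_{1,0}(X_i)^2\Bigr]
\le C\zeta^2h^{2(\beta-s_2)}.
\]
For large $N$, $\phi_{1,K}(x)\le C\phi_{1,0}(x)\mathbf 1\{\|x-w_1\|\le h\}$, and the
expected number of agents within $h$ of $w_1$ is at most $CNh^d$. Apply the
Cauchy--Schwarz inequality first to the sum that defines $\alpha_{1,K}$ and then
to the expectation. This gives
\[
E|\alpha_{1,K}\alpha_{2,0}|\le Ch^{e_1}\cdot\zeta h^{\beta-s_2}\cdot(Nh^d)^{1/2}
=C\zeta\bigl(Nh^{2\beta-2e_2+d}\bigr)^{1/2}\le C\zeta.
\]
For small $\zeta$, this contradicts Step~1.
\end{proof}

\end{document}
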